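# How Many Linear Programs Does Blind Separation of Locally Dominant Non-negative Sources Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CAMNS-LP method of Chan, Ma, Chi and Wang separates $N$ locally dominant non-negative sources from noise-free mixtures with up to $2(N-1)$ linear programs (LPs), solved in up to $N-1$ successive rounds. We ask how much of this effort is necessary. For methods that only choose the LP objective and receive an optimal extreme point, both numbers are exactly optimal in the worst case, and the optimal expected number of LPs is $3N/2-1$. Non-negative mixing lowers the counts to $N$ LPs and $\lceil N/2\rceil$ rounds. With at least $N^3$ LPs per round, we determine, up to constant factors, how the number of rounds depends on the conditioning of the sources. Methods that read the samples can do much better. One LP with $N$ variables identifies all the sources, where earlier single-LP formulations use $L^2$ variables for $L$ samples. For non-negative mixing, exact separation is also possible in deterministic polylogarithmic parallel time, whatever the conditioning.

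***Index Terms***— Blind separation, Non-negative sources, Linear program, Query complexity, Parallel algorithm

## 1. INTRODUCTION

Non-negative blind source separation (nBSS) becomes a geometric problem when each source has a sample at which it alone is active. Under this *local dominance* assumption, the framework called convex analysis of mixtures of non-negative sources (CAMNS) identifies the sources with the extreme points of a polytope built from the observations. The CAMNS-LP method [1] finds them by minimizing and maximizing a random linear function that vanishes on the sources already found. Its authors noticed that only one LP of each pair is sure to yield a new source. This raises a question that seems not to have been studied: are the wasted LPs, and their sequential order, unavoidable?

Local dominance is now also known as separability, and many methods exploit it. One can solve an LP for each sample [2], a single LP with $L^2$ variables [3, 4], or an ellipsoid problem with order $N^2$ variables [5]. Projection methods [6, 7, 8] take $N$ dependent steps. Random directions can also be tried all at once [9]. For $\delta$-separated vertices, $N^{O(1/\delta^2)}$ of them suffice [10], which is polynomial only for constant $\delta$. Pairing a minimization with a maximization is a classical way of finding the affine hull of a polytope [11]. Much of this literature treats noise, which we do not.

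In this paper we answer the question in two parts. Section 3 treats methods that, like CAMNS-LP, vary only the objective. We find the exact number of LPs and rounds they need. We also give a tradeoff between rounds and conditioning that connects the one-round and the sequential methods above, together with a matching lower bound. Section 4 shows that changing the right-hand side of the LP reduces the count to one, and that separation under non-negative mixing lies in the parallel complexity class NC. To our knowledge these results are new.

## 2. SYSTEM MODEL

We observe
$$\mathbf x[n]=\mathbf A\mathbf s[n],\qquad n=1,\dots,L,$$
where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ is unknown and $N\ge3$. Let $s_j\in\mathbb R^L$ be the $j$th source signal and $x_i\in\mathbb R^L$ the $i$th observed signal. The assumptions of [1] are:

- **(A1)** Every $s_j$ is non-negative.
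- **(A2)** For every $j$, there is a sample at which $s_j$ is positive and all other sources vanish.
- **(A3)** Every row of $\mathbf A$ sums to one.
- **(A4)** $\mathbf A$ has rank $N$.

They allow negative entries in $\mathbf A$. Where stated, we add:

- **(A5)** $\mathbf A$ is entrywise non-negative.

Let $\mathbf d$ be the mean of the $x_i$, and let the orthonormal columns of $\mathbf C\in\mathbb R^{L\times(N-1)}$ be their principal directions. By [1, Theorems 1 and 2], under (A1)–(A4) the set
$$\Delta=\{\alpha\in\mathbb R^{N-1}\mid \mathbf C\alpha+\mathbf d\succeq\mathbf 0\}$$
is a full-dimensional simplex whose vertices $v_1,\dots,v_N$ satisfy $s_j=\mathbf Cv_j+\mathbf d$. CAMNS-LP solves problems of the form
$$\max_{\alpha\in\Delta}\ c^T\alpha. \tag{1}$$

## 3. THE COST OF EXTREME-POINT SEARCH: THEORY

### 3.1. Some Basic Concepts

A *black-box method* is given $N$ and the Gram matrix of $[\mathbf C,\mathbf d]$, and may use randomness. Its only other access to the data is to submit a vector $c$ and receive a vertex that solves (1). It must work however the solver breaks ties. CAMNS-LP is such a method, since the Gram matrix and the vertices found determine the distribution of its objectives.

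The method *finishes* when every vertex has been returned. This is the natural goal, because a vertex never returned could be moved slightly inward without invalidating any answer. A *round* is a batch of LPs chosen before any of their answers is seen.

We measure conditioning by
$$\kappa=\frac{\max_{i,j}\|s_i-s_j\|}{\min_i\operatorname{dist}\big(s_i,\operatorname{aff}\{s_j\mid j\ne i\}\big)}.$$
This is the diameter of $\Delta$ divided by its smallest altitude.

Under (A5) the columns of $\mathbf A$ have positive means, so $0\in\operatorname{int}\Delta$. The next lemma says that the signal model places no further restriction on $\Delta$. Proofs not given in the text are in the Appendix.

**Lemma 1.** *Every full-dimensional simplex in $\mathbb R^{N-1}$ is the set $\Delta$ of an instance satisfying (A1)–(A4). If its interior contains $0$, (A5) can be satisfied too. Over a compact family of such simplices, the Gram matrix of $[\mathbf C,\mathbf d]$ can be kept constant.*

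### 3.2. The Exact Number of LPs

**Theorem 1. (Exact counts)** *Consider black-box methods, and let $B$ be binomial with parameters $N-2$ and $1/2$.*

*(a) Under (A1)–(A4), the largest probability of finishing within $n$ LPs that can be guaranteed on all instances is*
$$\Pr[N+B\le n].$$
*In particular, finishing with probability one requires $2(N-1)$ LPs. The optimal worst-case expected number of LPs is $3N/2-1$, and the optimal number of rounds is $N-1$.*

*(b) Under (A1)–(A5), the optimal numbers are $N$ LPs and $\lceil N/2\rceil$ rounds.*

*The lower bounds on rounds hold for any fixed limit on the number of LPs per round and any positive guaranteed success probability.*

The optimal methods are small modifications of CAMNS-LP. For (a), any pair $\pm c\ne0$ gives two vertices. Afterwards, choose $c\neq0$ constant on the vertices found and give it a random sign. Submit $-c$ only if $c$ returns an old vertex. Since $c$ is not constant on $\Delta$, at least one sign returns a new vertex. Each of the $N-2$ steps therefore wastes at most one LP, and does so with probability at most $1/2$. Submitting both signs together takes at most $N-1$ rounds.

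For (b), while at most $N-2$ vertices are known, choose $c\ne0$ orthogonal to them. Because $0$ is interior, both $c$ and $-c$ have positive optimal values, so they return two different new vertices. If a single vertex remains, choose $c$ equal to $-1$ on all the others.

The wasted LPs are thus the price of not knowing an interior point. The substance of the theorem is that no other choice of directions avoids them.

### 3.3. Rounds Versus Conditioning

The worst instances in Theorem 1 are very ill-conditioned. On other instances, many LPs can usefully run at once:

> **Given** a number $m$ of LPs per round.
>
> **Step 1.** Set $F=\emptyset$.
>
> **Step 2.** Let $E$ be the orthogonal complement of $\{u-v\mid u,v\in F\}$.
>
> **Step 3.** Solve (1) for $m$ independent standard Gaussian vectors in $E$, and add the solutions to $F$.
>
> **Step 4.** Repeat Steps 2 and 3 until $|F|=N$.

Up to a constant factor in $\ln\kappa$, no black-box method handles worse conditioning in the same number of rounds.

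**Theorem 2. (Round–conditioning tradeoff)** *There is an absolute constant $m_0$ with the following property. For integers $1\le R<N/2$ and $m\ge\max\{N^3,m_0\}$, put*
$$\Psi=\frac{R^2\ln m}{N}+R\,\ln\frac{\ln m}{\ln(N/R)}.$$

*(a) Under (A1)–(A4), if $\ln\kappa<\Psi/180$, the method above finishes within $R$ rounds with probability at least $1-1/m$.*

*(b) For every black-box method with $R$ rounds of $m$ LPs, there is an instance satisfying (A1)–(A5), with $\ln\kappa\le17\Psi$, on which it finishes with probability at most $1/m$.*

For example, take $m=N^3$ with $N$ large. The optimal number of rounds for condition numbers up to $\kappa$, at success probability $1/2$, is

- $\Theta(\ln\kappa)$ when $\ln 2\le\ln\kappa\le N^{0.9}$;
- $\Theta\big(\sqrt{N\ln\kappa/\ln N}\big)$ when $N\le\ln\kappa\le N\ln N$.

When $\kappa$ is a fixed positive power of $N$, therefore, $\Theta(\ln N)$ rounds are necessary and sufficient.

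## 4. METHODS THAT READ THE SAMPLES

### 4.1. One LP Suffices

We now add one variable to (1) and replace the zero right-hand side of its constraints by the sample norms. With $\mathbf f=[\,\|\mathbf x[1]\|,\dots,\|\mathbf x[L]\|\,]^T$, consider
$$\min_{\alpha\in\mathbb R^{N-1},\ t\in\mathbb R}\ \mathbf 1^T(\mathbf C\alpha+t\mathbf d)\quad\text{s.t.}\quad \mathbf C\alpha+t\mathbf d\succeq\mathbf f. \tag{2}$$

**Theorem 3. (Single-LP criterion)** *Under (A1)–(A4), problem (2) has a unique solution. If $\mathbf x[n]\neq\mathbf 0$, the $n$th constraint is active at that solution if and only if exactly one source is non-zero at sample $n$.*

*Proof.* The sources are linearly independent by (A2), and the columns of $[\mathbf C,\mathbf d]$ form a basis of their span. Write $\mathbf C\alpha+t\mathbf d=\sum_jy_js_j$. The constraint at a locally dominant sample of source $j$ reads $y_j\ge\|\mathbf a_j\|$. The choice $y_j=\|\mathbf a_j\|$ satisfies every constraint, because
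$$\sum_j\|\mathbf a_j\|\,s_j[n]\ \ge\ \Big\|\sum_j\mathbf a_js_j[n]\Big\|. \tag{3}$$
Each $y_j$ has the positive objective coefficient $\mathbf 1^Ts_j$, so this choice is the unique optimum. No two columns of $\mathbf A$ are parallel. Hence (3) is an equality exactly when at most one $s_j[n]$ is non-zero. ∎

Any $N$ linearly independent active samples give the columns of $\mathbf A$ up to order and scale. Assumption (A3) fixes the scales, and then $\mathbf s[n]=\mathbf A^\dagger\mathbf x[n]$.

Two known ideas meet in this proof. Lifting points by a convex function underlies the farthest-point Delaunay triangulation [12]. The existence of a least signal in the span above a given vector is the lattice property used in portfolio insurance [13].

### 4.2. Separation in Polylogarithmic Parallel Time

A single LP need not be easy to parallelize. Under non-negative mixing, however, the locally dominant samples can be found directly.

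Discard the zero samples and put $p_n=\mathbf x[n]/\mathbf 1^T\mathbf x[n]$. These points lie in a simplex with linearly independent vertices $\mathbf a_j/\mathbf 1^T\mathbf a_j$, and each vertex occurs among them. Repeat the following phase until all vertices are found:

> **Step 1.** Project each $p_n$ orthogonally to the vertices found, obtaining $y_n$. For positive weights $w$, define $Q(w)=\sum_nw_ny_ny_n^T$ and $\tau_n(w)=y_n^TQ(w)^\dagger y_n$.
>
> **Step 2.** Set $w^{(1)}_n=1/L$ and $T=\lceil\log_2L\rceil$. For $t=1,\dots,T$, let $w_n^{(t+1)}$ be the least positive multiple of $1/L$ that is at least $w_n^{(t)}\tau_n(w^{(t)})$. Let $\bar w$ be the average of $w^{(1)},\dots,w^{(T)}$.
>
> **Step 3.** For every $n$ with $y_n\ne0$, in parallel, maximize $y_n^TQ(\bar w)^\dagger y_{n'}$ over $n'$, breaking ties by the largest $\|p_{n'}\|$. Add the winners $p_{n'}$ to the vertices found.

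Step 2 is a rounded form of the ellipsoid iteration of Cohen, Cousins, Lee and Yang [14]. The new point is that this coarse ellipsoid exposes a constant fraction of the vertices exactly.

**Theorem 4. (Parallel separation)** *Under (A1), (A2), (A4) and (A5), each phase returns only missing vertices, and it returns at least a quarter of them. For rational observations satisfying these assumptions, a locally dominant sample of every source can therefore be found in NC, that is, deterministically in polylogarithmic time with polynomially many processors.*

## 5. CONCLUSIONS

CAMNS-LP is worst-case optimal among black-box methods, although a coin toss saves about a quarter of its LPs in expectation. With polynomially many LPs per round, the number of rounds is governed by the conditioning of the sources. Both limitations come from the black-box access, as Theorems 3 and 4 show. All of these results concern exact data, and we report no simulations. We leave open the behavior of (2) under noise, and whether Theorem 4 holds without (A5).

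## 6. APPENDIX: PROOFS

Both lower-bound proofs hide directions by a random rotation, a standard device in the study of parallel optimization begun in [15]. In both, the solver breaks ties by the smallest index. We fix the method's random choices, bound its performance on a random simplex, and average. Lemma 1 turns each family of simplices into nBSS instances with a common Gram matrix.

### 6.1. Proof of Lemma 1

Let $\phi(\alpha)=J\alpha+\phi(0)\in\mathbb R^N$ be the barycentric coordinates of the simplex. Choose $\sigma>0$ with $\sigma\|J\|<1$, and let $W=\big((I-\sigma^2J^TJ)/2\big)^{1/2}$. Put
$$\mathbf C=\begin{bmatrix}\sigma J\\ W\\ -W\end{bmatrix},\qquad \mathbf d=\begin{bmatrix}\sigma\phi(0)\\ b\mathbf 1+u\\ b\mathbf 1-u\end{bmatrix},\qquad u=-\tfrac12\sigma^2W^{-1}J^T\phi(0).$$
Then $\mathbf C^T\mathbf C=I$ and $\mathbf C^T\mathbf d=0$. For large $b$ the signals $s_j=\mathbf Cv_j+\mathbf d$ are non-negative, and their first $N$ samples give (A2). Over a compact family, $b$ can be chosen to give $\|\mathbf d\|$ one common value.

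Take affinely independent points $\xi_1,\dots,\xi_N$ with mean zero, such that $\sum_i\xi_i\xi_i^T$ is diagonal with strictly decreasing entries. A stretched regular simplex will do. Set $a_{ij}=\phi_j(\xi_i)$. Then (A3) and (A4) hold, and $x_i=\mathbf C\xi_i+\mathbf d$. Thus $\mathbf d$ is the mean observation, and $\mathbf C$ consists of the principal directions. If $0$ is interior, scaling down the $\xi_i$ makes $\mathbf A$ positive. ∎

### 6.2. Proof of the Lower Bounds in Theorem 1

In (b), $N$ LPs are clearly necessary. The bound on rounds follows from Theorem 2(b), with $R=\lceil N/2\rceil-1$ and $m$ arbitrarily large. We prove (a).

**The instance.** Let $q_2,\dots,q_N$ be a uniformly random orthonormal basis of $\mathbb R^{N-1}$. Independently, let $o_3$ be uniform in the unit ball. For $0<\varepsilon\le1/2$, define
$$v_1=o_3-q_2,\qquad v_2=o_3+q_2,$$
$$v_k=o_k+2\varepsilon^kq_k,\qquad o_{k+1}=o_k+\varepsilon^kq_k\qquad(3\le k\le N).$$
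By induction, $o_k\in\operatorname{conv}\{v_1,\dots,v_{k-1}\}$.

Let $c^{(k)}$ be the projection of $c$ onto $\operatorname{span}\{q_k,\dots,q_N\}$. Call $c$ *$k$-safe* if $|c^Tq_k|\ge3\varepsilon\|c^{(k)}\|$. For $k\ge2$ we have
$$\max_{j\le k}c^Tv_j\ \ge\ c^To_{k+1}+\varepsilon^k|c^Tq_k|.$$
For $j>k$, the vector $v_j-o_{k+1}$ lies in $\operatorname{span}\{q_{k+1},\dots,q_N\}$ and has norm at most $3\varepsilon^{k+1}$. Hence a $k$-safe query returns one of $v_1,\dots,v_k$.

Given $q_2,\dots,q_{k-1}$, the vector $q_k$ is uniform on the unit sphere of their orthogonal complement. A fixed $c$ therefore fails to be $k$-safe with probability at most some $\beta(\varepsilon)$, where $\beta(\varepsilon)\to0$ as $\varepsilon\to0$ with $N$ fixed.

**An idealized solver.** Consider a solver that works in stages $k=2,\dots,N$. In stage $k$ it returns the best of $v_1,\dots,v_k$. Stage 2 ends once both $v_1$ and $v_2$ have been returned, and stage $k\ge3$ ends once $v_k$ is returned.

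For $k\ge3$, condition on $o_3,q_2,\dots,q_{k-1}$. This fixes the history before stage $k$. It also fixes the sequence of queries made until $v_k$ appears, since every other answer is the best of $v_1,\dots,v_{k-1}$. Each query of this sequence is unsafe with probability at most $\beta(\varepsilon)$.

In stage 2 the first query is fixed, and the later ones are determined by the first answer $u\in\{o_3\pm q_2\}$. Compare $(u,q_2)$ with an independent pair in which $u$ is uniform in the ball of radius 2. The relative density is at most $2\cdot2^{N-1}$. So each query is unsafe with probability at most $2^N\beta(\varepsilon)$.

It follows that the real and idealized solvers agree on the first $2N$ queries with probability $1-o(1)$ as $\varepsilon\to0$.

**Counting LPs.** Stage 2 takes at least two queries. The first query $c$ of stage $k\ge3$ returns $v_k$ only if
$$c^Tv_k>\max_{j<k}c^Tv_j\ge c^To_k,$$
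which requires $c^Tq_k>0$. Under the conditioning above, this has probability at most $1/2$. The length of the idealized run therefore stochastically dominates $2+(N-2)+B=N+B$, a variable bounded by $2N-2$. Letting $\varepsilon\to0$ gives the bounds on the success probability and the expectation.

**Counting rounds.** Now let the idealized solver answer round $t$ with the best of $v_1,\dots,v_{t+1}$. The queries of round $t$ are determined by $o_3,q_2,\dots,q_t$. Their number is bounded, so all of them are $(t+1)$-safe with probability $1-o(1)$. With probability $1-o(1)$, then, $v_N$ is not returned before round $N-1$. ∎

### 6.3. Proof of Theorem 2(a)

Here and in Section 6.4, write
$$\ell=\ln m,\qquad \nu=N/R>2,\qquad \psi=\frac\Psi R=\frac\ell\nu+\ln\frac{\ell}{\ln\nu}>1.$$
Let $Z$ be standard normal. We use $\Pr[|Z|>x]\le e^{-x^2/2}$ for $x\ge 0$, and $\Pr[Z>x]\ge e^{-x^2/2}/(3x)$ for $x\ge3$. We also use Šidák's inequality [16]: centered jointly Gaussian variables satisfy
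$$\Pr[|Z_i|\le x\text{ for all }i]\ge\prod_i\Pr[|Z_i|\le x].$$

**One round.** In round $t$, project $\Delta$ onto $E$. The image is a simplex in which $F$, if non-empty, has collapsed to one vertex. Call a vertex of the image *heavy* if a Gaussian direction selects it with probability at least $\ell^2/m$. Heavy vertices exist, since $\ell^2/m\le1/N$. Except with probability $RNe^{-\ell^2}\le1/m$, every round selects all of its heavy vertices. Assume this from now on.

Place the origin at the image of $F$, or at a heavy vertex if $t=1$. Let $D_t$ be the largest norm of a vertex of the image. Then $D_1\le\operatorname{diam}\Delta$, and $D_t$ is at least the smallest altitude of $\Delta$ while a vertex is missing.

Let $H$ be the set of heavy vertices other than the origin. All of them are newly found in this round. Let $v$ be a vertex farthest from $\operatorname{span}H$, at distance $\delta D_t$, and let $v'$ be its projection onto that span. Then
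$$D_{t+1}\le\delta D_t.$$

Suppose that $\delta>0$. A Gaussian direction $g$ prefers $v$ to every heavy vertex whenever
$$g^T(v-v')>\delta D_t\sqrt\ell,\qquad g^Tv'\ge0,\qquad |g^Tu|\le\delta D_t\sqrt\ell\quad\text{for all }u\in H.$$
The first event is independent of the other two. By symmetry, the second costs at most a factor $1/2$ given the third. The vertices that are not heavy have total probability at most $N\ell^2/m\le\ell^2m^{-2/3}$. Šidák's inequality now gives
$$\tfrac12\Pr[Z>\sqrt\ell]\ \Pr[|Z|\le\delta\sqrt\ell]^{|H|}\le\ell^2m^{-2/3}.$$
For large $m_0$ we have $6\ell^{5/2}m^{-1/6}\le m^{-1/8}$. Hence, for every real $k\ge\max\{|H|,1\}$,
$$\Pr[|Z|\le\delta\sqrt\ell]\le e^{-\ell/(8k)}. \tag{4}$$
The right side is at most $1-1/(2k)$, so
$$\delta^2\le 2\ln(2k)/\ell. \tag{5}$$
Taking $k=N\le m^{1/3}$ gives $\delta^2\le3/4$. Thus $\gamma=\ln(1/\delta)\ge0.14$ in every round.

**A round that finds few vertices shrinks the simplex more.** Suppose that the round finds at most $2\nu$ new vertices, and take $k=2\nu$. By (5), $\delta^2\le6\ln\nu/\ell$, so
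$$\ln(\ell/\ln\nu)\le2\gamma+2.$$
If $\ell\ge8\nu$, the right side of (4) is below $2/3$. Since $\Pr[|Z|\le x]\ge\frac23\min\{x,1\}$, we then get $\delta\le e^{-\ell/(16\nu)}$. In all cases, therefore,
$$\ell/\nu\le16\gamma+8.$$
Adding the two bounds yields $\psi\le18\gamma+10\le90\gamma$.

If the method has not finished after $R$ rounds, at least $R/2$ of those rounds found at most $2\nu$ vertices each. Then
$$\ln\kappa\ge\ln(D_1/D_{R+1})\ge\frac R2\cdot\frac\psi{90}=\frac\Psi{180},$$
contrary to the hypothesis. ∎

### 6.4. Proof of Theorem 2(b)

**The instance.** Let $n=\lfloor(N-1)/R\rfloor$, so that $n\ge2$ and $\nu/2\le n\le\nu$. Split $\{1,\dots,N\}$, in order, into groups $G_1,\dots,G_R$ of size $n$ and a non-empty remainder $G_{R+1}$. Let $z_t$ be the mean of the unit vectors $e_i\in\mathbb R^N$ with $i\in G_t$. For a number $\lambda\ge1$ chosen below, put
$$u_i=\lambda^{-t}(e_i-z_t)+\lambda^{-R-1}(z_t-\mathbf 1/N),\qquad i\in G_t.$$
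These points are the images of the regular simplex $\{e_i-\mathbf 1/N\}$ under a symmetric map of $\mathbf 1^\perp$ with eigenvalues in $[\lambda^{-R-1},\lambda^{-1}]$. Their centroid is $0$, and $\kappa\le\sqrt2\,\lambda^R$. Set $v_i=Ou_i$, where $O$ is a uniformly random linear isometry from $\mathbf 1^\perp$ to $\mathbb R^{N-1}$.

**One query.** Let an idealized solver answer round $t$ with the best vertex in $G_1\cup\dots\cup G_t$. The queries of round $t$ then depend only on the restriction of $O$ to
$$U=\operatorname{span}\{u_i\mid i\notin I\}=\operatorname{span}\{e_i-\mathbf 1/N\mid i\notin I\},$$
where $I=G_t\cup\dots\cup G_{R+1}$.

Condition on this restriction. For a query $c$, write $O^Tc=a+b$ with $a\in U$ and $b\perp U$. The vector $a$ is constant on $I$. The vector $b$ is uniform on a sphere in the space of zero-sum vectors supported on $I$.

If $b=0$, all vertices indexed by $I$ tie, and the real solver agrees with the idealized one. Otherwise, up to a common positive factor and a common shift, their objective values are
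$$\lambda^{-r}(g_i-\bar g_r)+\lambda^{-R-1}\bar g_r,\qquad i\in G_r,\quad r\ge t.$$
Here the $g_i$ are independent standard normal variables, and $\bar g_r$ is their mean over $G_r$. A later group can therefore beat $G_t$ only if
$$Y:=\max_{i\in G_t}g_i-\bar g_t\ \le\ \frac4\lambda\max_{i\in I}|g_i|.$$
The last maximum exceeds $3\sqrt\ell$ with probability at most $m^{-4}$.

We will choose $y$ with $\Pr[Y\le y]\le m^{-3}$, and set $\lambda=12\sqrt\ell/y$. The two solvers then agree on all $Rm$ queries, except with probability at most $2R/m^2\le1/m$. When they agree, no vertex of $G_{R+1}$ is returned. It remains to choose $y$ and bound $\lambda$.

**Case $n\le\ell^4$.** The event $Y\le y$ places an $(n-1)$-dimensional standard Gaussian vector in a simplex of volume $(ny)^{n-1}\sqrt n/(n-1)!$. Bounding the density and using Stirling's inequality,
$$\Pr[Y\le y]\le y^{n-1}\big(e/\sqrt{2\pi}\big)^n\le(2y)^{n-1}.$$
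Take $y=\frac12m^{-3/(n-1)}$. We have $n-1\ge\nu/4$. Also $\nu\le2\ell^4$, so $\ell/\ln\nu\ge\sqrt\ell$ for large $m_0$. Hence
$$\ln\lambda\le\ln24+\ln\sqrt\ell+12\ell/\nu\le16\psi.$$

**Case $n>\ell^4$.** The mean $\bar g_t$ is independent of $Y$ and is negative with probability $1/2$. Therefore $\Pr[Y\le y]\le2\Pr[Z\le y]^n$. Take $y=\sqrt{\ln n}$. For large $m_0$,
$$\Pr[Y\le y]\le2\exp\Big(-\frac{\sqrt n}{3\sqrt{\ln n}}\Big)\le2e^{-4\ell}\le m^{-3}.$$
Here $1\le\lambda=12\sqrt{\ell/\ln n}\le12\sqrt{2\ell/\ln\nu}$, so again $\ln\lambda\le16\psi$.

In both cases $\ln\kappa\le16\Psi+\ln\sqrt2\le17\Psi$. ∎

### 6.5. Proof of Theorem 4

Suppose that $k\ge1$ vertices are missing, so the $y_n$ span a space of dimension $k$. The numbers $w_n\tau_n(w)$ are the diagonal entries of an orthogonal projector of rank $k$. They lie in $[0,1]$ and sum to $k$. Consequently each $w^{(t)}$ has entries in $[1/L,1]$ and sum at most $k+1$, and
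$$\prod_{t=1}^T\tau_n(w^{(t)})\le w_n^{(T+1)}/w_n^{(1)}\le L.$$
For $y_n\ne0$, the function
$$1/\tau_n(w)=\min\{u^TQ(w)u\mid u^Ty_n=1\}$$
is concave in $w$. The arithmetic–geometric mean inequality then gives $\tau_n(\bar w)\le L^{1/T}\le2$. Write $Q=Q(\bar w)$ and $\tau_n=\tau_n(\bar w)$.

The objective in Step 3 is linear in $p_{n'}$ and vanishes on the vertices already found. Its maximum is at least $\tau_n>0$. The maximizers therefore lie in a face spanned by missing vertices. The squared norm is strictly convex, so the tie-break selects one of those vertices.

Let $\mathcal W$ contain one sample index for each distinct winner. The winner $j$ for $n$ satisfies $y_n^TQ^\dagger y_j\ge\tau_n$. Hence
$$\sum_n\bar w_n\tau_n^2\le\sum_{j\in\mathcal W}\sum_n\bar w_n(y_n^TQ^\dagger y_j)^2=\sum_{j\in\mathcal W}\tau_j\le2|\mathcal W|.$$
By the Cauchy–Schwarz inequality,
$$k^2=\Big(\sum_n\bar w_n\tau_n\Big)^2\le2(k+1)|\mathcal W|,$$
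so $|\mathcal W|\ge k/4$.

There are thus $O(\log N)$ phases, each with $O(\log L)$ successive matrix operations. Products, powers and characteristic polynomials of rational matrices are computable in NC [17], and they yield the pseudo-inverse [18]. Only sample indices and rounded weights pass from one iteration to the next, so all numbers have polynomial length. ∎
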